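# The Value of Locally Shared Information for Dispersing Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cue received in common by a whole population raises its growth rate by at most the mutual information $I$ between the cue and the environment. Rivoire and Leibler showed that this bound fails when individuals sense independently. We ask what a cue is worth when it is shared by the occupants of a patch, the patches form a $d$-dimensional lattice, and offspring move a bounded distance. We determine the value up to constant factors for weak cues in an i.i.d. environment, assuming that the cue bears on a choice between phenotypes that the population already mixes. This includes Kelly's horse races. Without heritable memory, the value is of order $I^{2/3}$ for $d=1$, $\sqrt{I/\ln(1/I)}$ for $d=2$, and $\sqrt I$ for $d\ge3$. With heritable memory of arbitrary finite size, it is of order $\sqrt{I/\ln(1/I)}$ for $d=1$ and $\sqrt I$ for $d\geq 2$. Inherited information thus increases the value of acquired information by an unbounded factor, although the past says nothing about the future environment. The upper bound on the line also holds for arbitrary multiplication rates and arbitrarily correlated environments.

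## I. Introduction

Kelly [1] identified the mutual information as the increase in growth rate that a gambler draws from a noisy tip. For general returns it remains an upper bound [2], and these results carry over to populations that hedge between phenotypes [3]. Rivoire and Leibler [4] observed that the analogy requires every individual to receive the same tip. When each has its own noisy sensor, errors are averaged over the population and the bound can be exceeded. Kobayashi and Sughiyama [5] traced the excess to selection for lineages that happened to sense correctly, and groups that pool their observations have also been considered [6].

The distinction between common and individual noise presupposes that we know who shares an error with whom. In an extended habitat this depends on the population itself. Seeds in one field receive the same misleading shower, while seeds in distant fields do not. Two lineages therefore share their errors exactly when they meet, and how often they meet depends on how they disperse. Space enters [4] only through mean-field averages, in which this question does not arise. We ask how much of the advantage of individual sensing a population can recover by moving.

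For a prescribed random walk, growth in a fluctuating landscape is a familiar problem, in ecology [7] and in the theory of directed polymers [8]. Weak disorder of amplitude $\theta$ costs a growth rate of order $\theta^4$ in one dimension [9,10] and $\exp(-\mathrm{const}/\theta^2)$ in two [11], with much sharper estimates now available [12,13]. These results suggest the orders that we find without memory. They do not bound the value of information, which is a supremum over strategies. A strategy may correlate its moves over any length of time, steer according to past cues, and decide when to trust them. The population then chooses both the law of the polymer and its coupling to the disorder.

We solve this optimization, up to constants, in the regime described in the abstract. The main result is a pair of matching bounds on the line. The upper bound covers every strategy, and rests on an identity that expresses fitness through the cues an ancestral lineage has *not* seen. The lower bound uses an inherited itinerary that fluctuates on all time scales. We borrow from two related lines of work: unpredictable paths [14,15], and the detection of a path hidden in noise [16,17]. In the detection problem the signal along the path is prescribed. Here it is shaped by the strategy and by selection, and may have any correlations with the path.

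The model is defined in Sec. II and the identity is presented in Sec. III. Strategies without and with memory are treated in Secs. IV and V, and the results are collected in Table I. All proofs are in the appendices.

## II. Model

**Habitat and cues –** Environmental states $x$, phenotypes $\sigma$ and cues $y$ belong to finite sets. Phenotype $\sigma$ has multiplication rate $f(\sigma;x)\ge0$ in state $x$, and in each state some phenotype has a positive rate. The state $X_t$ is the same throughout the habitat $\mathbb Z^d$. Given the sequence $X$, the cues $Y_{t,z}$ are independent with law $q(\cdot|X_t)$. All individuals in patch $z$ at time $t$ read $Y_{t,z}$.

**Equation for the population –** A strategy consists of a finite set of memory states, an initial state $m_0$, and a transition matrix $\pi(\sigma,m',e|m,y)$. An individual that inherits $m$ and reads $y$ adopts phenotype $\sigma$. Its offspring inherit $m'$ and move by $e\in\mathbb Z^d$, where $|e|_\infty\le R$ for a given integer $R\ge1$. As in [4], we follow the mean population conditional on the environment and the cues:

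$$\mathcal N_t(z,m')=\sum_{\sigma,m,e}f(\sigma;X_t)\,\pi(\sigma,m',e|m,Y_{t,z-e})\,\mathcal N_{t-1}(z-e,m). \tag{1}$$

We start with one individual at the origin, write $|\mathcal N_t|$ for the total size, and take as fitness

$$\Lambda(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\ln|\mathcal N_T|.$$

A strategy is *blind* if it ignores $y$. Let $\hat\Lambda_0$ be the supremum of $\Lambda$ over blind strategies. The value of the cue with at most $M$ memory states is

$$V_d(M)=\sup_\pi\Lambda(\pi)-\hat\Lambda_0 .$$

The case $M=1$ corresponds to assumption (A1) of [4]: nothing is inherited except position. The case $M=\infty$ allows any finite memory.

**Weak cues –** Let $r$ be the marginal law of a cue, assumed positive, and set

$$\ell(x,y)=\ln\frac{q(y|x)}{r(y)},\qquad \varepsilon=\max_{x,y}|\ell(x,y)|>0 .$$

We consider small $\varepsilon$. If the laws $p>0$ of $X_t$ and $r$ of $Y_{t,z}$ are fixed, then $I=I(X_t;Y_{t,z})$ is of order $\varepsilon^2$.

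**Two assumptions –** The first assumption removes the usual reason for having a memory.

(H1) The $X_t$ are i.i.d. with law $p>0$.

Fix a distribution $\hat\pi$ on phenotypes that maximizes $\mathbb E\ln\bar f(X_t)$, where $\bar f(x)=\sum_\sigma\hat\pi(\sigma)f(\sigma;x)$. The Kuhn–Tucker conditions give $\mathbb E[f(\sigma;X_t)/\bar f(X_t)]\le1$, with equality on the support of $\hat\pi$. Every blind strategy therefore has $\mathbb E[|\mathcal N_T|/\prod_t\bar f(X_t)]\le1$, and Jensen's inequality gives $\hat\Lambda_0=\mathbb E\ln\bar f(X_t)$.

For $\sigma,\sigma'$ in the support of $\hat\pi$, put

$$\mu=\min\{\hat\pi(\sigma),\hat\pi(\sigma')\},\qquad \phi(x)=\mu\,\frac{f(\sigma;x)-f(\sigma';x)}{\bar f(x)} .$$

Then $|\phi|\le1$ and $\mathbb E\phi(X_t)=0$. The second assumption, needed only for lower bounds, says that the cue is relevant to the choice between two such phenotypes.

(H2) For a fixed $c_0>0$ and some such pair, $\kappa\equiv\frac12\sum_y\big|\sum_xp(x)q(y|x)\phi(x)\big|\ge c_0\varepsilon$.

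In a horse race, $f$ is diagonal and $\hat\pi=p$. Then $\kappa=\frac\mu2\|q(\cdot|\sigma)-q(\cdot|\sigma')\|_1$, so (H2) holds for $\varepsilon\le1$ with $c_0=\frac12\min p\,\min r$.

**Two limits –** In a single patch, a horse race gives the value $I$. With an independent cue for every individual, it gives the quantity $I_p^{(\delta,q)}$ of [4], which is of order $\varepsilon$, hence $\sqrt I$. In both limits the Kuhn–Tucker argument above shows that memory is useless under (H1).

## III. Ancestral lineages and the cost of sharing

**An identity for the gain –** Any strategy $\pi$ has a blind counterpart $\pi^0=\sum_yr(y)\pi(\cdot|\cdot,y)$, with population $\mathcal N^0_t$. Sample an individual at time $T$ and let $\gamma_1,\dots,\gamma_T$ be the positions of its ancestors. Appendix A shows that

$$\mathbb E\ln|\mathcal N_T|-\mathbb E\ln|\mathcal N^0_T|=\mathbb E\sum_{t=1}^T\ell(X_t,Y_{t,\gamma_t})-D_{\rm on}-D_{\rm off}. \tag{2}$$

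Both $D_{\rm on}$ and $D_{\rm off}$ are relative entropies. The first compares the history of the lineage with that of a lineage in the blind population. The second measures how far the cues *off* the lineage, given this history, are from fresh samples. Ancestral representations of fitness are used in [5]; the term $D_{\rm off}$ is what spatial sharing adds.

Eq. (2) gives at once

$$V_d(\infty)\le\varepsilon. \tag{3}$$

To approach this order, ancestors must have met unusually favorable cues while leaving almost no trace in the cues around them. Our upper bounds show that geometry limits this possibility.

**A family of responses –** Let $\varsigma(y)$ be the sign of the inner sum in (H2), and put $\chi=\frac12(\varsigma-\sum_yr(y)\varsigma(y))$. Then

$$|\chi|\le1,\qquad \sum_y r(y)\chi(y)=0,\qquad \mathbb E[\chi(Y_{t,z})\phi(X_t)]=\kappa.$$

For $0<\theta\le1/2$, an *attentive* individual draws its phenotype from

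$$\hat\pi+\theta\mu\chi(y)(\delta_\sigma-\delta_{\sigma'}), \tag{4}$$

and an inattentive one from $\hat\pi$. Attention brings a gain of order $\theta\varepsilon$, but it exposes all occupants of a patch to a common fluctuation of size $\theta$.

Suppose that two relatives meet about $\Omega$ times in $T$ generations. We expect these fluctuations to average out if $\theta^2\Omega$ is small, which suggests a net gain of order $\varepsilon/\sqrt\Omega-1/T$. Lemma 3 in Appendix E proves this lower bound, with a suitable definition of $\Omega$.

## IV. Dispersal without inherited information

Without memory, an individual may still choose its move according to the cue and correlate it with its phenotype. This freedom does not improve on the order achieved by a simple random walk.

**Theorem 1 –** *Assume (H1) and (H2). For sufficiently small $\varepsilon$,*

$$V_1(1)\asymp\varepsilon^{4/3},\qquad V_2(1)\asymp\frac{\varepsilon}{\sqrt{\ln(1/\varepsilon)}},\qquad V_d(1)\asymp\varepsilon\quad(d\ge3).$$

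*The implied constants and the threshold on $\varepsilon$ depend only on $d$, $R$ and $c_0$. The upper bounds do not require (H2).*

The three cases correspond to $\Omega$ of order $\sqrt T$, $\ln T$ and $1$. Even on a line, local sharing violates the mutual information bound by an unbounded factor. The full order of individual sensing, however, requires three dimensions.

## V. Inherited information and the geometry of the habitat

**A limit for all strategies –** Memory allows relatives to avoid one another, but on a line it cannot remove the cost of sharing.

**Theorem 2 –** *There are absolute constants $C,\varepsilon_0>0$ such that, for every $R$, every $f$, every environmental process and $\varepsilon\le\varepsilon_0$,*

$$V_1(\infty)\le C\varepsilon\min\left\{1,\sqrt{\frac{R}{\ln(1/\varepsilon)}}\right\}.$$

*Neither (H1) nor (H2) is needed, and any positive distribution $r$ may be used to define $\varepsilon$.*

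The proof builds a polynomial statistic that detects a lineage whose cues are favorable on average, whatever their arrangement in time. Such a lineage must contribute to $D_{\rm off}$.

**Strategies that reach the limit –**

**Theorem 3 –** *Assume (H1) and (H2). There are constants $c,\varepsilon_0>0$, depending only on $c_0$, such that for every $R$ and $\varepsilon\le\varepsilon_0$,*

$$V_1(\infty)\ge c\,\varepsilon\min\left\{1,\sqrt{\frac{R}{\ln(1/\varepsilon)}}\right\},\qquad V_2(\infty)\ge c\,\varepsilon,\qquad V_1(2)\ge c\,\varepsilon^{6/5}.$$

The last bound shows that a single heritable bit changes the exponent. It is obtained by run-and-tumble motion, in which the bit is the current direction.

For the first two bounds, a lineage follows a random target that occasionally moves faster than it can. The lineage is attentive only while it sits on the target. On the line, the velocity of the target is a sum of independent Gaussian contributions from all dyadic time scales. Two such targets have $\Omega$ of order at most $1+(\ln T)/R$. The hierarchy is that of Häggström and Mossel [15]. The version used in [16] keeps the velocity bounded at all times and controls intersections on the scale $(\ln T)^2$, which would lose a factor $\sqrt{\ln(1/\varepsilon)}$ here.

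| | Single patch | $d=1$ | $d=2$ | $d\ge3$ | Individual sensing |
|---|---|---|---|---|---|
| No memory | $I$ | $I^{2/3}$ | $\sqrt{I/\ln(1/I)}$ | $\sqrt I$ | $\sqrt I$ |
| Any finite memory | $I$ | $\sqrt{I/\ln(1/I)}$ | $\sqrt I$ | $\sqrt I$ | $\sqrt I$ |

*Table I. Order of the value of information for i.i.d. horse races as $I\to0$, with $p$, $r$ and $R$ fixed. The three lattice columns hold for any $f$ under (H1) and (H2).*

**General conclusion –** Under (H1) and (H2), the ratio $V_d(\infty)/V_d(1)$ diverges as $\varepsilon\to0$ at fixed $R$ exactly when $d\le2$. Memory makes a line as good as a plane without memory, and a plane as good as three-dimensional space. On a line, recovering a fixed fraction of the value of individual sensing requires a dispersal range of order $\ln(1/\varepsilon)$, and such a range suffices.

## VI. Generalizations

An individual channel $q_{\rm in}$, placed after the local cue as in [4], can be absorbed into $\pi$. The upper bounds therefore persist in its presence. They also persist under any restriction on the use of cues that leaves the blind optimum unchanged.

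Several questions remain open. We have not determined the constants in Table I. The memory used to match Theorem 2 grows as $\varepsilon\to0$, and for fixed $M\ge2$ we have no matching bounds on the line. Finally, Eq. (1) ignores demographic noise, crowding, and the costs of movement and memory.

## VII. Conclusion

Inherited information is usually valued for what it predicts about the environment. With locally shared cues it has a second use: it keeps relatives from repeating each other's errors. This use vanishes in both limits considered in [4], yet in one and two dimensions it determines the order of magnitude of the value of a weak, relevant cue.

## Appendix A: Proof of the ancestral identity

Let $\bar\ell(x)=\sum_yq(y|x)\ell(x,y)\ge0$. Since $\sum_yq(y|x)\exp(-\ell(x,y))=1$, Hoeffding's lemma gives $\bar\ell\le\varepsilon^2/2$. Put $h=(\ell-\bar\ell)/(2\varepsilon)\in[-1,1]$.

Given $X$ and $Y$, attach to the sites $(t,z)$ independent signs $\omega_{t,z}=\pm1$ with means $h(X_t,Y_{t,z})$. Call the joint law $\mathbb P$. Under $\mathbb P$, the signs are i.i.d., uniform, and independent of $X$.

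Fix $T$. A sequence of moves $e=(e_t)$ defines positions $\gamma_t=e_1+\dots+e_{t-1}$. For sequences $x,y,e$ of length $T$, let

$$\Phi(x,y,e)=\sum_{(\sigma_t),(m_t)}\prod_{t=1}^Tf(\sigma_t;x_t)\,\pi(\sigma_t,m_t,e_t|m_{t-1},y_t).$$

Then

$$|\mathcal N_T|=\sum_e\Phi\big(X,(Y_{t,\gamma_t})_t,e\big),\qquad |\mathcal N_T^0|=\sum_{y,e}\Phi(X,y,e)\prod_tr(y_t).$$

We may assume that $|\mathcal N_T|>0$ almost surely for all $T$, since otherwise $\Lambda(\pi)=-\infty$. We use four laws.

- Under $\mathbb Q$, draw $(X,Y,\omega)$ from $\mathbb P$, then draw $e$ with probability $\Phi/|\mathcal N_T|$.
- The *record* is $\Xi=(x_t,y_t,s_t,e_t)_{t\le T}$, where $x_t=X_t$, $y_t=Y_{t,\gamma_t}$ and $s_t=\omega_{t,\gamma_t}$. Its law under $\mathbb Q$ is $\nu$.
- Under $\mathbb Q^*$, draw $\Xi$ from $\nu$, then draw all cues and signs off the path afresh from $\mathbb P(\cdot|X)$.
- The blind law of the record is
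$$\nu^0(\Xi)=\mathbb P(x)\,\frac{\Phi(x,y,e)}{|\mathcal N^0_T|}\prod_tr(y_t)\frac{1+s_th(x_t,y_t)}2 .$$

Define $D_{\rm on}=D(\nu\|\nu^0)$ and $D_{\rm off}=D(\mathbb Q\|\mathbb Q^*)$. The off-path factors cancel in the likelihood ratio, leaving

$$\frac{d\mathbb Q}{d\mathbb Q^*}=\frac{\nu^0(\Xi)}{\nu(\Xi)}\,\frac{|\mathcal N_T^0|}{|\mathcal N_T|}\,\exp\sum_t\ell(x_t,y_t).$$

Averaging the logarithm under $\mathbb Q$ proves Eq. (2).

Given $X$ and $Y$, the path is independent of the signs under $\mathbb Q$. Hence $\mathbb E_\nu s_t=\mathbb E_\nu h(x_t,y_t)$. Writing $\Gamma_T$ for the left side of Eq. (2), we obtain

$$\Gamma_T\le\frac{T\varepsilon^2}2+2\varepsilon\,\mathbb E_\nu\sum_ts_t-D_{\rm on}-D_{\rm off}. \tag{5}$$

Since $\Lambda(\pi)\le\hat\Lambda_0+\limsup\Gamma_T/T$, it suffices to bound $\Gamma_T$.

## Appendix B: Proof of the detection bound

Let $d\le2$. Divide time into $B=\lfloor T/L\rfloor$ blocks of length $L$, and a remainder.

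**Lemma 1 –** *For each block $b$ and $u\in\mathbb Z^d$, let $F_{b,u}$ be a polynomial of degree at most $k$ in the signs of block $b$, with $\mathbb E_{\mathbb P}F_{b,u}^2\le\delta\le1/64$. Let $U_b\in\mathbb Z^d$ be functions of $\Xi$ with $U_1=0$, and put $\mathcal L=\mathbb E_\nu\sum_{b<B}|U_{b+1}-U_b|_1$. Let $G_b$ be events determined by $\Xi$ on which $\mathbb E_{\mathbb Q^*}[F_{b,U_b}|\Xi]\ge2$. Then*

$$\frac{9^{-k}}2\sum_b\nu(G_b)\le4\delta^{1/3}(B+\mathcal L)+1+\sqrt{BD_{\rm off}/2}. \tag{6}$$

*Proof.* Call $(b,u)$ *marked* if $|F_{b,u}|\ge1$. Under $\mathbb P$ this has probability at most $\delta$. Let $J$ be the number of $b$ for which $(b,U_b)$ is marked. We compare the means of $J$ under $\mathbb Q$ and $\mathbb Q^*$.

Under $\mathbb Q$ we use a bound of the type known for greedy lattice animals [18]. Put $\vartheta=4\delta^{1/3}\le1$ and

$$S=\sum_{j\ge0}\ \sum_{(b_i,u_i)_{i\le j}}\ \prod_{i=1}^j\exp\big(1-\vartheta(b_i-b_{i-1})-\vartheta|u_i-u_{i-1}|_1\big).$$

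The inner sum runs over marked pairs with $0<b_1<\dots<b_j\le B$, and $(b_0,u_0)=(0,0)$. Distinct blocks are independent, so

$$\mathbb E_{\mathbb P}S\le\sum_{j\geq 0}\big(\exp(1)\,\delta\,\vartheta^{-1}(3/\vartheta)^2\big)^j\le2.$$

Keeping only the term formed by the marked pairs $(b,U_b)$ gives

$$\ln S\ge J-\vartheta B-\vartheta\sum_{b<B}|U_{b+1}-U_b|_1.$$

The signs have the same law under $\mathbb Q$ and $\mathbb P$. Jensen's inequality thus gives $\mathbb E_{\mathbb Q}J\le\vartheta(B+\mathcal L)+\ln2$.

Under $\mathbb Q^*$, given $\Xi$, the variable $F=F_{b,U_b}$ is a polynomial of degree at most $k$ in independent uniform signs. Bonami's inequality states that $\mathbb EF^4\le9^k(\mathbb EF^2)^2$ for such polynomials [19]. On $G_b$ we have $\mathbb EF^2\ge4$, so the Paley–Zygmund inequality gives $|F|\ge1$ with probability at least $\frac9{16}9^{-k}$. Hence $\mathbb E_{\mathbb Q^*}J\ge\frac129^{-k}\sum_b\nu(G_b)$.

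Finally, let $D_b$ be the relative entropy of $\mathbb Q$ with respect to $\mathbb Q^*$, restricted to $\Xi$ and the signs of block $b$. The two laws agree on $\Xi$, and the blocks are independent given $\Xi$ under $\mathbb Q^*$. Therefore $\sum_bD_b\le D_{\rm off}$. Pinsker's inequality and Cauchy–Schwarz give

$$|\mathbb E_{\mathbb Q}J-\mathbb E_{\mathbb Q^*}J|\le\sum_b\sqrt{D_b/2}\le\sqrt{BD_{\rm off}/2}.\qquad\square$$

In what follows the polynomials are multilinear. Their conditional mean under $\mathbb Q^*$ is then the sum of the monomials whose sites all lie on the path.

## Appendix C: Proof of the bound for arbitrary strategies

### 1. A statistic that detects any favorable record

We iterate quadratic forms, following the idea of Chatterjee and Zeitouni [17]. Ours are averages of squares with the diagonal removed, which gives a lower bound valid for every sequence of signs.

**Lemma 2 –** *Let $2\le k\le n$ be powers of two. There are an integer $L\le4^n$ and weights $w_S\ge0$ on the sets $S=\{t_1<\dots<t_k\}\subset\{1,\dots,L\}$ such that $\sum_Sw_S\le1$ and*

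$$w_S\,L\prod_{i<k}(t_{i+1}-t_i)\le n(16/n)^k. \tag{7}$$

*Moreover, for every $s\in[-1,1]^L$ with average $\bar s$,*

$$P(s)\equiv\sum_Sw_S\prod_{t\in S}s_t\ \ge\ \bar s^{\,k}-k\,2^{-n/k}. \tag{8}$$

*Proof.* Start with $L_0=1$ and $P_0(s)=s_1$. For $j=1,\dots,\log_2k$, put $n_j=n2^{-j}$, $K=4^{n_j}$ and $L_j=KL_{j-1}$. Divide $\{1,\dots,L_j\}$ into $K$ cells of length $L_{j-1}$.

Choose $i$ uniformly in $\{n_j+1,\dots,2n_j\}$. Then choose uniformly one of the $K/2^i$ aligned groups of $2^i$ cells, and choose two cells $J,J'$ independently and uniformly in that group. Define

$$P_j(s)=\mathbb E\big[1_{J\ne J'}\,P_{j-1}(s_J)P_{j-1}(s_{J'})\big].$$

This polynomial is multilinear and homogeneous of degree $2^j$. Its coefficients are nonnegative and sum to at most one. We take $P$ and $L$ from the last step, so that $L\le4^n$.

*Proof of (7).* Let $A_j$ be the maximum of the left side of (7) for $P_j$, with $A_0=1$. Suppose the smallest aligned group containing two distinct cells has $2^{i_0}$ cells. The probability of drawing this unordered pair is at most

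$$\frac2{n_j}\sum_{i\ge i_0}\frac{2^i}K\,4^{-i}\le\frac4{n_jK2^{i_0}}.$$

The gap between a set of times in one cell and a set in the other is at most $2^{i_0}L_{j-1}$. Each monomial determines its two cells and its two factors, so $A_j\le4A_{j-1}^2/n_j$. The sequence $2^{j+4}A_j/n$ starts at $16/n$, and each term is at most the square of the preceding one. This proves (7).

*Proof of (8).* Let $\bar P$ be the average of $P_{j-1}$ over all cells. Without the restriction $J\neq J'$, the expectation defining $P_j$ is a mean of squared group averages, which is at least $\bar P^2$. Since $|P_{j-1}|\le1$ and $J=J'$ has probability at most $2^{-n_j}$,

$$P_j\ge\bar P^2-2^{-n_j}.$$

For $j=1$ we have $\bar P=\bar s$. For $j\ge2$, suppose that $P_{j-1}(s)\ge\bar s^{\,2^{j-1}}-\eta_{j-1}$ on each cell. By convexity, $\bar P\ge a-\eta_{j-1}$ with $a=\bar s^{\,2^{j-1}}\in[0,1]$. Hence $\bar P^2\ge a^2+2a(\bar P-a)\ge a^2-2\eta_{j-1}$. We may thus take $\eta_0=0$ and $\eta_j=2\eta_{j-1}+2^{-n_j}$, which proves (8). $\square$

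### 2. Proof of Theorem 2

Let $n$ be the largest power of two with $4^n\le\varepsilon^{-1/2}$, so that $n\asymp\ln(1/\varepsilon)$. Let $k$ be the power of two with $\log_2n\le k<2\log_2n$. Take $L$ and $w_S$ from Lemma 2, and put

$$\beta^2=96\cdot18^3R/n.$$

For small $\varepsilon$, we have $k2^{-n/k}\le\frac12n^{-k/2}\le\frac12\beta^k$.

Set $U_b=\lfloor\gamma_{(b-1)L+1}/(RL)\rfloor$, so that $\mathcal L\le B$. Counting times from the start of block $b$, define

$$F_{b,u}=4\beta^{-k}\sum_Sw_S\sum_{z_1,\dots,z_k}\prod_{i=1}^k\omega_{t_i,z_i}.$$

The inner sum is restricted to $(u-1)RL\le z_1<(u+2)RL$ and $|z_{i+1}-z_i|\le R(t_{i+1}-t_i)$. It has at most $(3R)^kL\prod_i(t_{i+1}-t_i)$ terms. The monomials are orthonormal under $\mathbb P$, so (7) and $n\le2^k$ give

$$\mathbb E_{\mathbb P}F_{b,u}^2\le16n\left(\frac{48R}{n\beta^2}\right)^k\le16\cdot18^{-3k}\equiv\delta.$$

For $u=U_b$, the path satisfies all the restrictions. The conditional mean under $\mathbb Q^*$ is therefore $4\beta^{-k}P(s)$, evaluated on the record of the block. By (8), it is at least $2$ on the event $G_b$ that the block average $\bar s_b$ is at least $\beta$. Lemma 1 yields

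$$\sum_b\nu(\bar s_b\ge\beta)\le\frac{48B}n+2\cdot9^k+9^k\sqrt{2BD_{\rm off}}.$$

Now $\mathbb E_\nu\sum_ts_t\le T\beta+L\sum_b\nu(\bar s_b\ge\beta)+L$. Insert this in (5), and use

$$2\varepsilon L9^k\sqrt{2BD_{\rm off}}-D_{\rm off}\le2\varepsilon^281^kLT.$$

Since $81^k\le n^{13}$ and $L\le\varepsilon^{-1/2}$, we obtain

$$\limsup_{T\to\infty}\frac{\Gamma_T}T\le2\varepsilon\beta+\frac{96\varepsilon}n+\frac{\varepsilon^2}2+2\varepsilon^{3/2}n^{13}\le C\varepsilon\sqrt{R/n}.$$

Together with Eq. (3), this proves Theorem 2. $\square$

## Appendix D: Proof of the upper bounds without memory

The case $d\ge3$ is Eq. (3). Let $d\le2$; constants in this appendix may depend on $R$.

### 1. Reduction to a test on one block

Under (H1) and with $M=1$, the weight $\Phi$ factorizes over time. The entries of the record are then i.i.d. under $\nu^0$. Put $\beta=\mathbb E_{\nu^0}s_1$, $v=\mathbb E_{\nu^0}e_1$ and $D=D_{\rm on}+D_{\rm off}$.

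We use the entropy inequality $\mathbb E_\nu\Psi\le D_{\rm on}+\ln\mathbb E_{\nu^0}\exp\Psi$. For $\Psi=4\varepsilon\sum_ts_t$, Hoeffding's lemma and (5) give

$$\Gamma_T\le T(2\varepsilon\beta+5\varepsilon^2)-D/2. \tag{9}$$

We may assume $\beta>0$. It suffices to show that, for large $T$,

$$D/T\ge c\beta^4\quad(d=1),\qquad D/T\ge\exp(-C/\beta^2)\quad(d=2). \tag{10}$$

Indeed, maximizing (9) over $\beta\in(0,1]$ then gives the bounds in Theorem 1.

Let $\tilde\gamma_t=\gamma_t-(t-1)v$ and $U_b=\lfloor\tilde\gamma_{(b-1)L+1}/(R\sqrt L)\rfloor$, coordinatewise. If $\Delta$ is one coordinate of the increment of $\tilde\gamma$ over a block, then $\ln\mathbb E_{\nu^0}\exp(|\Delta|/(R\sqrt L))\le2$ by Hoeffding's lemma. Applying the entropy inequality to the sum over blocks, for each coordinate, gives $\mathcal L\le2(3B+D_{\rm on})$.

Suppose that we find polynomials and events as in Lemma 1 such that

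$$\delta^{1/3}\le9^{-k}/576,\qquad \nu^0(G_b)\ge1/2, \tag{11}$$

with $G_b$ depending only on the record in block $b$. We claim that, for $B\ge16\cdot9^k$,

$$D\ge81^{-k}B/128. \tag{12}$$

This is clear if $D>B$. Otherwise $\mathcal L\le8B$. As in Lemma 1, superadditivity and Pinsker's inequality give $\sum_b\nu(G_b)\ge B/2-\sqrt{BD/2}$. Substitution in (6) gives $9^{-k}/8\le2\sqrt{D/(2B)}$, which is (12).

Define the *tube* $(b,u)$ as the set of sites $(t,z)$ in block $b$ with

$$|z-(t-1)v-R\sqrt L\,u|_\infty\le4R\sqrt L.$$

It contains at most $(9R\sqrt L)^d$ sites at each time. Let $K_b$ be the event that $\tilde\gamma$ stays, throughout block $b$, within sup-distance $3R\sqrt L$ of its value at the start of the block. On $K_b$ the path lies in the tube $(b,U_b)$. Kolmogorov's inequality gives $\nu^0(K_b)\ge7/9$.

### 2. The line

Take $k=1$ and $L=\lceil A\beta^{-4}\rceil$, with $A$ a large constant. Let $F_{b,u}$ be $4/(\beta L)$ times the sum of the signs in the tube $(b,u)$. Its second moment is at most $144R/(\beta^2\sqrt L)\le144R/\sqrt A$.

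Take $G_b=K_b\cap\{\bar s_b\ge\beta/2\}$. The second event fails with probability at most $4/(\beta^2L)\le4/A$. Thus (11) holds for large $A$, and (12) gives (10).

### 3. The plane

We use a multilinear statistic of the kind introduced by Berger and Lacoin [11]. For a large constant $A$, put

$$n=\lceil A/\beta^2\rceil,\qquad k=\lceil\log_2n\rceil,\qquad L=2\cdot8^n.$$

Let gaps $g$ range over the integers in $(2^n,4^n]$, and let $H=\sum_g1/g\ge n/2$. Define

$$\psi_g(z)=\left(1-\frac{|z-gv|_\infty}{4R\sqrt g}\right)_+,$$

which is nonzero at no more than $81R^2g$ sites. Set

$$F_{b,u}=\frac{4(2/\beta)^k}{8^n}\sum\ \prod_{i<k}\frac{\psi_{g_i}(z_{i+1}-z_i)}{Hg_i}\ \prod_{i\le k}\omega_{t_i,z_i}.$$

The sum runs over $(t_1,z_1)$ in the tube with $t_1$ in the first half of the block, over the gaps $g_i=t_{i+1}-t_i$, and over $z_2,\dots,z_k$. All these times lie in the block. Orthonormality gives

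$$\mathbb E_{\mathbb P}F_{b,u}^2\le16\left(\frac4{\beta^2}\right)^k162R^2\left(\frac{81R^2}H\right)^{k-1}\le16\left(\frac{1296R^2}A\right)^k.$$

This satisfies the first condition in (11) for large $A$.

On $K_b$, the conditional mean of $F_{b,U_b}$ is $4(2/\beta)^k\bar P$, where $\bar P$ is the average over the $8^n$ values of $t_1$ of

$$P_{t_1}=\sum_{g_1,\dots,g_{k-1}}s_{t_k}\prod_{i<k}\frac{s_{t_i}\,\psi_{g_i}(\gamma_{t_{i+1}}-\gamma_{t_i})}{Hg_i}\ \in[-1,1].$$

For fixed gaps, the factors are independent under $\nu^0$. Replacing the move $e_{t_i}$ by $v$ changes $\psi_{g_i}$ by at most $2^{-n/2}$. The modified $\psi_{g_i}$ is independent of $s_{t_i}$, and its mean is at least $1-\sqrt2/4>5/8$. Each factor $s_{t_i}\psi_{g_i}$ therefore has mean at least $5\beta/8-2^{-n/2}\ge\beta/2$. Hence $\mathbb E_{\nu^0}\bar P\ge(\beta/2)^k$.

Terms whose starting times differ by more than $(k-1)4^n$ are independent, so $\mathrm{Var}\,\bar P\le2k2^{-n}$. Since $\beta^2/4\ge1/n$, Chebyshev's inequality gives

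$$\nu^0\big(\bar P<\tfrac12(\beta/2)^k\big)\le8k\,2^{-n}n^k\le1/4$$

for large $A$. Taking $G_b=K_b\cap\{\bar P\ge\frac12(\beta/2)^k\}$ completes (11), and (12) gives (10). $\square$

## Appendix E: Proof of the lower bounds

### 1. From rare meetings to growth

Consider a strategy whose memory generates moves and flags $a_t\in\{0,1\}$ independently of cues and phenotypes. The individual uses the response (4) when $a_t=1$, and $\hat\pi$ otherwise. An *itinerary* is a sequence $(\gamma_t,a_t)_{t\le T}$. Two itineraries *meet* at $t$ if $\gamma_t=\gamma_t'$ and $a_t=a_t'=1$.

**Lemma 3 –** *Assume (H1), (H2), $\varepsilon\le c_0/2$ and $T\ge(32/c_0)^2$. Let $\Omega\ge1$. Suppose that, from each memory state that can begin a period of $T$ generations:*

*(i) $\sum_ta_t\ge T/2$ with probability at least $1/2$;*

*(ii) two independent itineraries started from that state in the same patch satisfy, for all $k\geq 1$,*

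$$\sum_{1<t_1<\dots<t_k\le T}\Pr(\text{they meet at }t_1,\dots,t_k)\le\Omega^k.$$

*Then, with $\theta=(24\Omega)^{-1/2}$ and an absolute constant $C$,*

$$\Lambda(\pi)-\hat\Lambda_0\ge\frac{c_0\varepsilon}{40\sqrt\Omega}-\frac CT. \tag{13}$$

*Proof.* Write $\langle\cdot\rangle$ for the average over one itinerary, or over two independent ones. Let $\mathcal C$ be their number of meetings. Expanding the power and using (ii) gives

$$\langle(1+12\theta^2)^{\mathcal C}\rangle\le(1+12\theta^2)\sum_{k\ge0}2^{-k}\le3. \tag{14}$$

Put $u(x,y)=\phi(x)\chi(y)$. After division by $\prod_t\bar f(X_t)$, the progeny of one individual over a period is

$$Z=\Big\langle\prod_t\big(1+a_t\theta u(X_t,Y_{t,\gamma_t})\big)\Big\rangle.$$

The normalized growth of the whole population over a period is a convex combination of such variables. Its weights depend only on earlier periods. By concavity of the logarithm, it suffices to bound $\mathbb E\ln Z/T$ from below, uniformly in the starting state.

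*The mean gain.* Let $\bar u(x)=\sum_yq(y|x)u(x,y)$. Since $\chi$ is centered under $r$, Pinsker's inequality gives $|\bar u|\le\sqrt{2\bar\ell}\le\varepsilon$. The variables $\lambda_t=\ln(1+\theta\bar u(X_t))$ are i.i.d. and satisfy $|\lambda_t|\le2\theta\varepsilon$. Their mean satisfies

$$\bar\lambda\ge\theta\kappa-\theta^2\varepsilon^2\ge\theta c_0\varepsilon/2.$$

Define $\Sigma\geq 0$ by $\Sigma^2=\langle(\sum_ta_t(\lambda_t-\bar\lambda))^2\rangle$, so that $\mathbb E\Sigma\le2\theta\varepsilon\sqrt T$.

Now fix $X$. Let $\mathcal G$ be the set of itineraries with $\sum_ta_t\ge T/2$ and $|\sum_ta_t(\lambda_t-\bar\lambda)|\le2\Sigma$. It has probability at least $1/4$. We have

$$\ln Z\ge T\bar\lambda/2-2\Sigma+\ln Z',\qquad Z'=\Big\langle1_{\mathcal G}\prod_{t:a_t=1}W_{t,\gamma_t}\Big\rangle, \tag{15}$$

where $W_{t,z}=(1+\theta u(X_t,Y_{t,z}))/(1+\theta\bar u(X_t))$. Given $X$, these weights are independent, with mean $1$ and variance at most $4\theta^2$.

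*The fluctuations.* We show that $\mathbb E[\ln Z'|X]\ge-C$, by the concentration method of [20,21]. Let $\rho_{t,z}$ be the fraction of $Z'$ contributed by itineraries that are attentive at $(t,z)$. Conditionally on $X$, Eq. (14) gives

$$\mathbb EZ'\ge\tfrac14,\qquad \mathbb EZ'^2\le3,\qquad \mathbb E\big[Z'^2\theta^2\|\rho\|_2^2\big]\le\langle\theta^2\mathcal C(1+4\theta^2)^{\mathcal C}\rangle\le3.$$

By Paley–Zygmund, $Z'\ge1/8$ with probability at least $1/192$. By Markov's inequality, $Z'\theta\|\rho\|_2>35$ with probability at most $1/384$. Hence the set $\mathcal A$ of cue fields with $Z'\ge1/8$ and $\theta\|\rho\|_2\le280$ has probability at least $1/384$.

Changing a cue changes the corresponding $\ln W$ by at most $3\theta$. For any two fields $Y$ and $Y'$, Jensen's inequality therefore gives

$$\ln Z'(Y')\ge\ln Z'(Y)-3\theta\sum_{t,z}\rho_{t,z}(Y)\,1\{Y_{t,z}\ne Y'_{t,z}\}.$$

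We apply Talagrand's convex distance inequality [22] in the following form. Suppose that each $Y\in\mathcal A$ admits nonnegative weights of unit Euclidean norm for which its weighted Hamming distance to every point of $\mathcal B$ is at least $s$. Then any product measure satisfies $\Pr(\mathcal A)\Pr(\mathcal B)\le\exp(-s^2/4)$.

The weights $\rho(Y)/\|\rho(Y)\|_2$ verify this hypothesis for $\mathcal B=\{\ln Z'\le-\ln8-840s\}$. Thus $\Pr(\mathcal B)\le384\exp(-s^2/4)$, and integrating over $s$ gives $\mathbb E[\ln Z'|X]\ge-C$.

Eq. (15) now gives $\mathbb E\ln Z\ge T\theta c_0\varepsilon/4-4\theta\varepsilon\sqrt T-C\ge T\theta c_0\varepsilon/8-C$, which implies (13). $\square$

When the pair of lineages is a Markov process, (ii) holds if $\Omega$ bounds the expected number of meetings in the $T$ steps following any meeting.

### 2. No memory

Use a simple random walk and $a_t=1$. Two walks meet after $t$ steps with probability at most $Ct^{-d/2}$. We may therefore take $\Omega=C\sqrt T$ for $d=1$, $\Omega=C\ln T$ for $d=2$, and $\Omega=C$ for $d\ge3$.

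In (13), choose $T=\lceil A\varepsilon^{-4/3}\rceil$ with $A$ large for $d=1$, and $T=\lceil\varepsilon^{-2}\rceil$ otherwise. This completes Theorem 1.

### 3. One bit

Let $a_t=1$, and let the direction $e_t=\pm1$ reverse with probability $1/\tau$ at each step, for an integer $\tau\ge4$. Put $\varrho=1-2/\tau$. Start two lineages in the same patch, with arbitrary previous directions $e_0,e_0'$. Define

$$z_t=\frac{\gamma_t-\gamma_t'}2,\qquad w_t=\frac{e_t-e_t'}2,\qquad \Delta_t=|z_{t+1}|-|z_t|,$$

with $z_0=-w_0$. Given the past, $w_t$ has mean $\varrho w_{t-1}$. Call $t$ an *arrival* if $z_t=0$ and $w_{t-1}\ne0$.

The conditional mean of $\Delta_t-\varrho\Delta_{t-1}$ is zero if $z_t\ne0$. It is nonnegative if $z_t=0$, and at least $\varrho\ge1/2$ at an arrival. Also $|\mathbb Ew_tw_{t'}|\le\varrho^{|t-t'|}$, so $\mathbb Ez_{T+1}^2\le T\tau$. Summing over $t\le T$ shows that the expected number of arrivals is at most

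$$2\big((1-\varrho)\,\mathbb E|z_{T+1}|+2\big)\le4\sqrt{T/\tau}+4.$$

After an arrival, the lineages stay together only if exactly one reverses, which has probability at most $2/\tau$. Once parallel, they remain together for a mean time at most $\tau$. Each arrival thus accounts for at most three meetings on average, and an initial parallel run for at most $\tau+1$.

We may therefore take $\Omega=C(\tau+\sqrt{T/\tau})$. Choosing $T=\tau^3$ and $\tau=\lceil A\varepsilon^{-2/5}\rceil$ with $A$ large gives $V_1(2)\ge c\varepsilon^{6/5}$.

### 4. Following a target

Let $\Theta_t\in\mathbb Z^d$ be a random target with $\Theta_1=0$ and $\mathbb E|\Theta_{t+1}-\Theta_t|_\infty\le R/4$. Set $\gamma_1=0$, and obtain $\gamma_{t+1}$ by moving each coordinate of $\gamma_t$ as far as allowed towards $\Theta_{t+1}$. Set $a_t=1\{\gamma_t=\Theta_t\}$. Then

$$|\Theta_{t+1}-\gamma_{t+1}|_\infty\le|\Theta_t-\gamma_t|_\infty+|\Theta_{t+1}-\Theta_t|_\infty-R(1-a_{t+1}).$$

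Summing over $t$ gives $\mathbb E\sum_t(1-a_t)\le T/4$, which implies (i). Two itineraries can meet only when their targets coincide.

There are finitely many possible itineraries. A finite memory can therefore hold one of them together with a clock, and draw a new one every $T$ generations.

For $d=2$, let the coordinates of $\Theta$ be independent random walks. Give steps $\pm j$ probability $c_1j^{-5/2}$ each for $j\ge1$, put the remaining mass at zero, and choose $c_1$ so that the mean absolute step is $1/8$. The characteristic function of a step lies in $[0,1-c|\xi|^{3/2}]$ for $|\xi|\le\pi$. By Fourier inversion, two targets coincide after $t$ steps with probability at most $Ct^{-4/3}$. Hence $\Omega=C$, and $T=\lceil\varepsilon^{-2}\rceil$ gives $V_2(\infty)\ge c\varepsilon$.

### 5. The target on the line

Take $T=2^n$ with $\varepsilon^{-2}\le T<2\varepsilon^{-2}$. Attach independent standard Gaussians $\xi_J$ to the dyadic subintervals $J$ of $\{1,\dots,T\}$. With $U$ independent and uniform on $[0,1)$, set

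$$v_t=\alpha\sum_{J\ni t}\xi_J,\qquad \alpha=\frac R{4\sqrt{n+1}},\qquad \Theta_t=\Big\lfloor U+\sum_{t'<t}v_{t'}\Big\rfloor .$$

Averaging over $U$ gives $\mathbb E|\Theta_{t+1}-\Theta_t|=\mathbb E|v_t|\le R/4$. It remains to verify (ii).

*Reduction to conditional variances.* Fix $1=t_0<t_1<\dots<t_k\le T$. Let $g_i$ be the length of the gap $[t_{i-1},t_i)$, and $S_i$ the sum of $v_t$ over this gap. Given a second target, coincidence at all the $t_i$ confines each $S_i$ to a prescribed interval of length $2$.

Order the gaps by decreasing length, breaking ties from left to right, and call earlier gaps in this order *senior*. Let $\mathrm{sd}_i$ be the conditional standard deviation of $S_i$ given the sums over its senior gaps. Successive Gaussian conditioning bounds the probability of coincidence by $\prod_i\mathrm{sd}_i^{-1}$.

Build a binary tree by taking the most senior gap as the root and repeating the construction on its left and on its right. The parent of a gap is then the less senior of its nearest senior neighbors on the two sides, or the only such neighbor if there is just one. Let $g_i^+$ be the length of the parent, with $g_i^+=T$ for the root, and put $l_i=\lfloor\log_2(g_i^+/g_i)\rfloor$. We claim that

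$$\mathrm{sd}_i\ge\alpha g_i\sqrt{l_i+1}\,/46. \tag{16}$$

*Proof of (16).* Every interval of length $g$ contains a dyadic interval of length greater than $g/4$. Choose such an interval $J_0$ in gap $i$, and let $J_0\subset\dots\subset J_{l_i}$ be its successive dyadic ancestors. The largest has length at most $g_i^+$.

The function $\sum_{l\le l_i}1_{J_l}$ has total mass less than $2g_i^+$, and mass at least $(l_i+1)g_i/4$ on gap $i$. The nearest senior neighbors have length at least $g_i^+$, so the function vanishes on every other senior gap.

In each of these at most two neighbors, choose a dyadic interval of length greater than $g_i^+/4$. Subtracting a multiple of its indicator, with coefficient at most $8$, makes the sum over that neighbor zero. The resulting function $\sum_Jb_J1_J$ has zero sum on every senior gap, is unchanged on gap $i$, and satisfies

$$\sum_Jb_J^2\le l_i+1+128\le129(l_i+1).$$

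The Gaussian variable $N=\sum_Jb_J\xi_J$ is therefore independent of the senior sums, and $\mathrm{Cov}(N,S_i)\ge\alpha(l_i+1)g_i/4$. Since $\mathrm{sd}_i\ge\mathrm{Cov}(N,S_i)/\sqrt{\mathrm{Var}\,N}$, Eq. (16) follows.

*Summation.* The sum of $1/g$ over the integers in an interval $(a,2a]$ is at most one. Hence, for every $g^+\le T$,

$$\sum_{g\le g^+}\frac1{g\sqrt{\lfloor\log_2(g^+/g)\rfloor+1}}\le\sum_{l=0}^n\frac1{\sqrt{l+1}}\le2\sqrt{n+1}.$$

There are at most $4^k$ binary trees with $k$ nodes. For each tree, sum over the gap lengths from the leaves to the root. This bounds the left side of (ii) by

$$\left(\frac{4\cdot46\cdot2\sqrt{n+1}}\alpha\right)^k=\left(\frac{1472(n+1)}R\right)^k.$$

Lemma 3 applies with $\Omega=\max\{1,1472(n+1)/R\}$. Since $n\asymp\ln(1/\varepsilon)$ and $1/T\le\varepsilon^2$, this proves the first bound of Theorem 3 and completes its proof. $\square$
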